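# WHICH MINIMAL AVERAGE ERRORS ARE POSSIBLE IN HILBERT SPACES?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a one-to-one linear problem in a separable Hilbert space, with nonadaptive linear information and arbitrary algorithms. The mean element and the correlation operator of the measure are fixed, and the measure is otherwise arbitrary. Wasilkowski and Woźniakowski bounded the squared $n$th minimal average error by a tail sum of eigenvalues. We extend their bound to an explicit system of inequalities and show that this system is complete. Every finite sequence that satisfies it strictly is exactly the initial sequence of squared minimal errors of some measure. A full sequence satisfies it if and only if it is a uniform limit of sequences of squared minimal errors. In finite dimension the measures can be chosen with smooth, compactly supported densities.

## 1. Introduction

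Wasilkowski and Woźniakowski [8] found optimal affine algorithms, and optimal information for them, for linear problems in a Hilbert space with a probability measure $\mu$. Let $R_n(\mu)$ be the minimal squared average error of arbitrary algorithms using $n$ linear functionals. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the correlation operator of the solution. Theorem 5.1 of [8] gives

$$R_n(\mu)\le \tau_n:=\sum_{i>n}\lambda_i. \tag{1.1}$$

Equality holds if $\mu$ is invariant under certain reflections, as Gaussian measures are. At the other extreme, Example 3 of [8] is an atomic measure with $R_1(\mu)=0$.

We determine what lies between these extremes. Assume that the solution operator is one-to-one, and let $m\le\infty$ be the dimension of the space. Our results are as follows.

1. For any measure, define the level $t_k\in[0,\lambda_1]$ by $\sum_{i=1}^{m-k}\min(\lambda_i,t_k)=R_k(\mu)$. Then

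$$R_{k+j}(\mu)\le\sum_{i=j+1}^{m-k}\min(\lambda_i,t_k),\qquad k\ge0,\quad j\ge1,\quad k+j<m. \tag{1.2}$$

   The case $k=0$ is (1.1).

2. Every finite positive sequence $R_0=\tau_0,R_1,\dots,R_K$ that satisfies (1.2) strictly is attained exactly by a measure with the prescribed mean element and correlation operator. The system (1.2) describes the uniform closure of the set of all attainable sequences.

3. Let $m<\infty$ and $1\le n\le m-2$. There is a measure for which the affine spline algorithm is as nearly optimal as we please for *every* information operator of cardinality at most $n$, and loses an arbitrarily large factor for some information operator of cardinality $n+1$. This is impossible with exact optimality in place of near optimality.

Result 1 has a short proof. The main work is Result 2. It requires lower bounds for all information operators and all algorithms, for a measure under which nonlinear algorithms are powerful.

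The closest earlier results known to us, besides [8], concern the two extremes. Eaton [3] showed that exact linearity of the conditional means characterizes spherical measures; see also Hardin [6]. Wu and Verdú [9] studied how many linear measurements permit almost lossless recovery of a random vector. Reeves, Xu and Zadik [7] found an abrupt drop of the minimal error for sparse vectors, under random noisy measurements in a high dimensional limit. We know of no earlier description of the possible sequences $R_n(\mu)$.

Several ideas are borrowed. The numbers $\min(\lambda_i,t)$ come from reverse water-filling in rate distortion theory [2, Chapter 10]. The Gaussian decomposition in Section 4 is the one used in successive refinement [4]. Densities with a fast periodic variable are the basic objects of two-scale convergence [1]. It is also known that fine structure can make the minimal mean square error discontinuous under weak convergence [10]. Our task is to arrange the fine structure so that each part of it is visible only to one specified group of functionals, and no approximation to that group gains anything extra.

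Section 2 contains the definitions, and Section 3 proves (1.2). Section 4 constructs oscillating densities and computes their errors. Section 5 uses them to prove Results 2 and 3. Two examples are carried along.

## 2. Formulation of the Problem

Let $S:F_1\to F_2$ be a continuous, one-to-one linear operator between real separable Hilbert spaces, and let $m=\dim F_1$. If $m=\infty$, then $m-k$ means $\infty$.

Fix $f_0\in F_1$ and a self-adjoint, positive definite operator $S_c$ on $F_1$ with finite trace. Let $\mathcal M$ be the class of Borel probability measures on $F_1$ with finite second moment, mean element $f_0$ and correlation operator $S_c$. As in [8], the correlation operator is the centered second moment operator.

An *information operator* is a continuous linear map $N$ from $F_1$ into a Euclidean space. Its *cardinality* is its rank. For $\mu\in\mathcal M$ put

$$r(\mu,N)^2=\inf_\varphi\int_{F_1}\|Sf-\varphi(Nf)\|^2\,\mu(df),\qquad R_n(\mu)=\inf_{\operatorname{card}N\le n}r(\mu,N)^2 .$$

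The first infimum is over Borel algorithms $\varphi$, and is attained by the conditional expectation. The number $r(\mu,N)$ is the *average radius* of $N$. Only $n<m$ is of interest.

Let $\{z_i\}$ be an orthonormal basis of eigenelements of $S_c^{1/2}S^*SS_c^{1/2}$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. These are also the nonzero eigenvalues of $SS_cS^*$. We use the following facts from [8, Theorems 4.3 and 5.1, Example 2].

* The least squared error of an affine algorithm using information of cardinality at most $n$ is $\tau_n$.
* We have $R_n(\mu)=\tau_n$ if $\mu$ is Gaussian, or if $m<\infty$ and $S_c^{-1/2}(f-f_0)$ is spherically symmetric. In these cases the affine spline algorithm is optimal for every $N$.

For $k,j\ge0$ with $k+j<m$, define

$$w_{k,j}(t)=\sum_{i=j+1}^{m-k}\min(\lambda_i,t),\qquad 0\le t\le\lambda_1 .$$

The function $w_{k,0}$ is continuous and strictly increasing. Hence

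$$G_{k,j}=w_{k,j}\circ w_{k,0}^{-1}$$

is continuous and nondecreasing on $[0,\sum_{i\le m-k}\lambda_i]$, and it is positive except at zero.

A finite or infinite sequence $R_0,R_1,\dots$, with indices less than $m$, is *admissible* if $R_0=\tau_0$ and

$$0\le R_n\le G_{k,n-k}(R_k)\qquad\text{for all }k<n. \tag{2.1}$$

It is *strictly admissible* if all inequalities in (2.1) are strict. The case $k=0$ says $R_n\le\tau_n$. Since $\tau_n\le\sum_{i\le m-n}\lambda_i$, this places $R_n$ in the domain of $G_{n,j}$.

**Example 1.** Let $m<\infty$ and $\lambda_1=\dots=\lambda_m=1$. Then $G_{k,j}(R)=R(m-k-j)/(m-k)$. A nonnegative sequence with $R_0=m$ is admissible iff $R_n/(m-n)$ is nonincreasing. ∎

**Example 2.** Let $m=\infty$ and $\lambda_i=2^{-i}$. The value $R_1=1/4$ has level $t_1=3/64$. Thus $(1,1/4,R_2)$ is admissible iff $0\le R_2\le13/64$. The bound (1.1) gives only $R_2\le1/4$. ∎

## 3. Inequalities for Minimal Radii

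We first show that, among spectra with a given sum, the water-filled spectrum has the largest tails.

**Lemma 3.1.** Let $(\beta_i)_{i\le m-k}$ be nonincreasing, with $0\le\beta_i\le\lambda_i$. Then

$$\sum_{i>j}\beta_i\le G_{k,j}\Big(\sum_i\beta_i\Big).$$

*Proof.* Choose $t$ with $w_{k,0}(t)=\sum_i\beta_i$. If $\beta_{j+1}\le t$, then $\beta_i\le\min(\lambda_i,t)$ for all $i>j$, and we sum these inequalities. Otherwise $\beta_i\ge\min(\lambda_i,t)$ for all $i\le j$, and we subtract these inequalities from the equality of the two totals. ∎

**Theorem 3.1.** For every $\mu\in\mathcal M$, the sequence $(R_n(\mu))_{0\le n<m}$ is admissible.

*Proof.* Clearly $R_0(\mu)=\tau_0$. Let $N$ have cardinality $k$. Let $E$ be the correlation operator of the residual

$$\rho=Sf-\mathbb E[Sf\mid Nf],$$

and let $\beta_1\ge\beta_2\ge\cdots$ be its eigenvalues. Then $\sum_i\beta_i=r(\mu,N)^2$.

We have $0\le E\le SS_cS^*$, so $\beta_i\le\lambda_i$ by the min-max principle. Also $\rho\in S(\ker N)$ almost surely, so $E$ has rank at most $m-k$.

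Append to $N$ the functionals $(Sf,y_i)$, $i\le j$, where the $y_i$ are orthonormal eigenelements of $E$ belonging to $\beta_1,\dots,\beta_j$. The new information determines

$$\mathbb E[Sf\mid Nf]+\sum_{i\le j}(\rho,y_i)y_i .$$

This algorithm has squared error $\sum_{i>j}\beta_i$. By Lemma 3.1,

$$R_{k+j}(\mu)\le G_{k,j}\big(r(\mu,N)^2\big).$$

Appending functionals never increases the radius, so $R_k(\mu)$ is the infimum of $r(\mu,N)^2$ over information of cardinality exactly $k$. Continuity of $G_{k,j}$ completes the proof. ∎

## 4. Oscillating Densities

In this section we work in $\mathbb R^d$ with standard basis $u_1,\dots,u_d$, and we fix $1\le K<d$. We write $B_M$ for the closed ball of radius $M$ about zero, and $P_W$ for the orthogonal projection onto a subspace $W$.

### (i) Errors and fibers

Information is equivalent to $P_Wx$ for some $W$. Its *fibers* are the sets $x+W^\perp$. For an integrable function $g\ge0$ with finite second moment, put

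$$\mathcal E(g,W)=\inf_\varphi\int|x-\varphi(P_Wx)|^2g(x)\,dx=\int \operatorname{Var}(g\mid x+W^\perp)\,g(x)\,dx. \tag{4.1}$$

Here $\operatorname{Var}$ is the trace of the covariance of the normalized restriction of $g$ to the fiber. We set it to zero if that restriction has zero mass.

Let $\pi_Wh(w)=\int_{W^\perp}h(w+y)\,dy$ for $w\in W$. Then $\|\pi_Wh\|_1\le\|h\|_1$.

If $g$ and $g'$ are supported in $B_M$, we may restrict (4.1) to algorithms with $|\varphi|\le M$. Therefore

$$|\mathcal E(g,W)-\mathcal E(g',W)|\le4M^2\|g-g'\|_1. \tag{4.2}$$

Expanding the square and integrating over the fibers first, we also get

$$|\mathcal E(g,W)-\mathcal E(g',W)|\le(1+M)^2\sum_{\psi}\|\pi_W(\psi\,(g-g'))\|_1, \tag{4.3}$$

where $\psi$ runs over $1,x_1,\dots,x_d,|x|^2$.

### (ii) Fast phases

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $d\theta$ denote normalized Haar measure. Fix real numbers $\alpha_1,\dots,\alpha_K$ that are linearly independent over $\mathbb Q$. For $L>0$ define $\Theta_L:\mathbb R^d\to\mathbb T^K$ by

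$$\Theta_L(x)_k=\alpha_k\sum_{a=1}^k\exp(Lx_a^2)\pmod{2\pi}. \tag{4.4}$$

To read the $k$th phase, one must know all of $x_1,\dots,x_k$ very precisely. The precision required varies exponentially with the point. As a result, information of any given precision is, in the limit, either sufficient or useless at almost every point. The next two lemmas make this exact.

For sequences $L_j\to\infty$ and $W_j\subset\mathbb R^d$, write

$$c_a=\lim_{j\to\infty}\frac{-\log\operatorname{dist}(u_a,W_j)}{L_j}\in[0,\infty],\qquad a=1,\dots,K. \tag{4.5}$$

These limits always exist along a subsequence.

**Lemma 4.1.** Assume that the limits (4.5) exist. Let $b\in\mathbb R^K$, and let $a$ be an index with $b_a\ne0$ and $c_a<\infty$. Put $\Phi_j(x)=\sum_sb_s\exp(L_jx_s^2)$. If $h\in L^1(\mathbb R^d)$ vanishes on $\{x_a^2<c_a\}$, then

$$\|\pi_{W_j}(he^{\mathrm i\Phi_j})\|_1\to0 .$$

*Proof.* It suffices to prove this along a further subsequence of any given subsequence. For large $j$, let $v_j$ be the unit vector in the direction of $P_{W_j^\perp}u_a$. Its $a$th coordinate is $\operatorname{dist}(u_a,W_j)$. We may assume that

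$$-L_j^{-1}\log|(v_j)_s|\to c_s'\in[0,\infty],\qquad s=1,\dots,K.$$

In particular $c_a'=c_a$.

Consider the numbers $x_s^2-c_s'$ for the indices with $b_s\ne0$. On $\{x_a^2>c_a\}$ their maximum is positive. Outside a closed null set, it is attained at only one index. By density in $L^1$ and a partition of unity, we may therefore assume that $h$ is smooth and supported in a small closed ball on which one index $s$ gives a strict, positive maximum.

On that ball $|x_s|$ is bounded away from zero. Moreover, for some $\kappa>0$ and all large $j$,

$$|(v_j)_s|e^{L_jx_s^2}\ge e^{\kappa L_j}\max\Big\{1,\ |(v_j)_{s'}|e^{L_jx_{s'}^2}:\ s'\ne s,\ b_{s'}\ne0\Big\}.$$

Let $\partial$ denote differentiation in the direction $v_j$. The term with index $s$ dominates $\partial\Phi_j$. Hence, on the ball and for large $j$,

$$|\partial\Phi_j|\ge e^{\kappa L_j},\qquad|\partial^2\Phi_j|\le CL_j|\partial\Phi_j|,$$

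with $C$ independent of $j$. Now write

$$he^{\mathrm i\Phi_j}=\partial\Big(\frac{he^{\mathrm i\Phi_j}}{\mathrm i\,\partial\Phi_j}\Big)-e^{\mathrm i\Phi_j}\,\partial\Big(\frac h{\mathrm i\,\partial\Phi_j}\Big).$$

The first term integrates to zero on each fiber, because $v_j\in W_j^\perp$. The second has $L^1$ norm $O(L_je^{-\kappa L_j})$. ∎

For $\nu\in\mathbb Z^K$, the phase $\nu\cdot\Theta_{L_j}$ has the form $\Phi_j$ with $b_a=\sum_{k\ge a}\nu_k\alpha_k$. By the choice of the $\alpha_k$,

$$b_a\ne0\quad\text{whenever }\nu_k\ne0\text{ for some }k\ge a. \tag{4.6}$$

Take $W_j=\{0\}$ in Lemma 4.1, so that all $c_a=0$. We get $\int he^{\mathrm i\nu\cdot\Theta_L}dx\to0$ for $\nu\ne0$ and $h\in L^1$. Approximation by Fejér means in $\theta$, with dominated convergence in $x$, then gives

$$\lim_{L\to\infty}\int H(x,\Theta_L(x))\,dx=\iint H(x,\theta)\,dx\,d\theta. \tag{4.7}$$

This holds for every bounded measurable $H$ that is continuous in $\theta$ and vanishes for $x$ outside a ball.

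By a *profile* we mean a nonnegative finite sum

$$q(x,\theta)=\sum_\nu\hat q_\nu(x)e^{\mathrm i\nu\cdot\theta}$$

whose coefficients are smooth and supported in some $B_M$. For $0\le k\le K$, let $q_k$ be the average of $q$ over $\theta_{k+1},\dots,\theta_K$. We use this notation for other functions of $(x,\theta)$ as well.

**Lemma 4.2.** Let $q$ be a profile and let $g_j(x)=q(x,\Theta_{L_j}(x))$. Assume that $P_{W_j}\to P_W$, that $\dim W\le K$, and that the limits (4.5) exist. Partition $\mathbb R^d$ into the sets

$$\Omega_k=\{x:\ x_a^2<c_a\text{ for }a\le k,\quad x_{k+1}^2\ge c_{k+1}\},\qquad0\le k\le K,$$

where the last condition is omitted for $k=K$. If $\Omega_k$ is nonempty, then $u_1,\dots,u_k\in W$ and $\Omega_k$ is a union of fibers of $W$. Moreover,

$$\lim_{j\to\infty}\mathcal E(g_j,W_j)=\sum_{k=0}^K\int\mathcal E\big(1_{\Omega_k}q_k(\cdot,\theta),W\big)\,d\theta. \tag{4.8}$$

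*Proof.* If $c_a>0$, then $\operatorname{dist}(u_a,W_j)\to0$, so $u_a\in W$. If $c_a=0$, the condition $x_a^2<c_a$ never holds and the condition $x_a^2\ge c_a$ always holds. This proves the statements about $\Omega_k$.

We first remove the phases that cannot be read. Define

$$\bar g_j(x)=q_k(x,\Theta_{L_j}(x))\qquad\text{for }x\in\Omega_k .$$

The difference $g_j-\bar g_j$ is a finite sum of terms $1_{\Omega_k}\hat q_\nu e^{\mathrm i\nu\cdot\Theta_{L_j}}$, each with $\nu_s\ne0$ for some $s>k$. For a nonzero term, $c_{k+1}<\infty$. By (4.6), Lemma 4.1 applies with $a=k+1$ to each such term multiplied by any $\psi$ from (4.3). Thus

$$\mathcal E(g_j,W_j)-\mathcal E(\bar g_j,W_j)\to0. \tag{4.9}$$

Next we show that the remaining phases are nearly constant on fibers. Fix $x\in\Omega_k\cap B_M$ with $x_a^2\ne c_a$ for all $a\le K$. This excludes only a null set. Every $y\in(x+W_j^\perp)\cap B_M$ satisfies

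$$|y_a-x_a|\le2M\operatorname{dist}(u_a,W_j).$$

Hence all such $y$ lie in $\Omega_k$ for large $j$. For $a\le k$, the mean value theorem gives

$$|e^{L_jy_a^2}-e^{L_jx_a^2}|\le4M^2L_j\operatorname{dist}(u_a,W_j)\,e^{L_j(x_a^2+o(1))}.$$

This tends to zero because $x_a^2<c_a$. Since $q_k$ depends only on the first $k$ phases,

$$\sup_{y\in x+W_j^\perp}\big|\bar g_j(y)-q_k(y,\Theta_{L_j}(x))\big|\to0. \tag{4.10}$$

For $x\in\Omega_k$ put

$$H(x,\theta)=q_k(x,\theta)\operatorname{Var}\big(q_k(\cdot,\theta)\mid x+W^\perp\big).$$

All variances here are at most $M^2$, and the fiber has positive mass whenever $q_k(x,\theta)>0$. It follows that $H$ is bounded and continuous in $\theta$. We claim that, for $x$ as above,

$$\bar g_j(x)\operatorname{Var}(\bar g_j\mid x+W_j^\perp)-H(x,\Theta_{L_j}(x))\to0. \tag{4.11}$$

It is enough to check this along subsequences on which $\Theta_{L_j}(x)$ converges, say to $\theta$. If $q_k(x,\theta)=0$, both terms tend to zero. Otherwise choose orthogonal maps $U_j\to I$ with $U_jW^\perp=W_j^\perp$. By (4.10),

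$$\bar g_j(x+U_jy)\to q_k(x+y,\theta)$$

uniformly in $y\in W^\perp$. The supports are uniformly bounded and the limit has positive mass, so the variances converge. This proves (4.11).

By (4.1), (4.11), dominated convergence and (4.7), we obtain $\mathcal E(\bar g_j,W_j)\to\iint H\,dx\,d\theta$. Since each $\Omega_k$ is a union of fibers, this integral is the right side of (4.8). Now use (4.9). ∎

### (iii) A Gaussian profile

Assume $d\le m$, and put $\Lambda=\operatorname{diag}(\lambda_d,\dots,\lambda_1)$. Note the order: the phases depend on the coordinates with the *smallest* variances. Let $\gamma$ be the centered Gaussian measure with covariance $\Lambda$.

**Theorem 4.1.** Let $\mathcal T$ be a compact set of vectors $t=(t_0,\dots,t_K)$ with

$$\lambda_1=t_0\ge t_1\ge\dots\ge t_K>0,$$

and let $\eta>0$. There are smooth functions $g^t\ge0$, $t\in\mathcal T$, supported in a common ball and depending continuously on $t$ in the uniform norm, with the following properties.

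(a) The moments $\int g^t$, $\int xg^t$ and $\int xx^{T}g^t$ differ entrywise from $1$, $0$ and $\Lambda$ by at most $\eta$.

(b) For $1\le n\le K$,

$$\min_{0\le k\le n}\sum_{i=n-k+1}^{d-k}\min(\lambda_i,t_k)-\eta\ \le\ \inf_{\dim W=n}\mathcal E(g^t,W)\ \le\ \sum_{i=1}^{d-n}\min(\lambda_i,t_n)+\eta .$$

*Proof.* Let $\Lambda_k$ be the diagonal matrix obtained by replacing each entry $\lambda_i$ of $\Lambda$ by $\min(\lambda_i,t_k)$. Choose a Borel map $\zeta:\mathbb T\to\mathbb R^d$ that carries Haar measure to the standard Gaussian measure. Let $p^t(\cdot,\theta)$ be the Gaussian density with covariance $\Lambda_K$ and mean

$$\sum_{s=1}^K(\Lambda_{s-1}-\Lambda_s)^{1/2}\zeta(\theta_s).$$

Then $p_k^t(\cdot,\theta)$ is a Gaussian density with covariance $\Lambda_k$, and $p_0^t$ is the density of $\gamma$.

The variance of $p_k^t(\cdot,\theta)$ on a fiber of $W$ depends neither on the fiber nor on $\theta$. Denote it by $V_k^t(W)$. If a Borel set $\Omega$ is a union of fibers, then

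$$\int\mathcal E\big(1_\Omega p_k^t(\cdot,\theta),W\big)\,d\theta=\gamma(\Omega)V_k^t(W). \tag{4.12}$$

Suppose that $\dim W=n$ and $u_1,\dots,u_k\in W$. The information then consists of the first $k$ coordinates and of $n-k$ functionals of the others. Under $p_k^t(\cdot,\theta)$ these two groups of coordinates are independent. The Gaussian case of [8, Theorem 5.1] gives

$$V_k^t(W)\ge\sum_{i=n-k+1}^{d-k}\min(\lambda_i,t_k), \tag{4.13}$$

with equality if $k=n$.

*Approximation by a profile.* Put $\eta'=\eta/(K+2)$. Let $0\le\chi\le1$ be a smooth function that equals one on $B_{M/2}$ and is supported in $B_M$. We estimate the change in the left side of (4.12) when $p^t$ is replaced by $\chi p^t$.

For any probability measure $\sigma$ on a fiber with $\int\chi\,d\sigma>0$,

$$\inf_y\int\chi(x)|x-y|^2\sigma(dx)=\frac{\iint\chi(x)\chi(x')|x-x'|^2\,\sigma(dx)\sigma(dx')}{2\int\chi\,d\sigma}.$$

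The left side is therefore at least one half of the numerator. This is also true if $\int\chi\,d\sigma=0$.

Let $(X,\theta)$ have joint density $p^t$. Let $X'$ be a conditionally independent copy of $X$ given $P_WX,\theta_1,\dots,\theta_k$. Both $X$ and $X'$ have law $\gamma$. We have

$$1-\chi(X)\chi(X')\le(1-\chi(X))+(1-\chi(X')).$$

So the cutoff decreases the left side of (4.12) by at most

$$\mathbb E\big[(1-\chi(X))|X-X'|^2\big]\le4\,\mathbb P(|X|>M/2)^{1/2}\,(\mathbb E|X|^4)^{1/2}.$$

This bound does not depend on $t,k,W$ or $\Omega$. Fix $M$ so large that both it and $\mathbb E[(1+|X|^2)(1-\chi(X))]$ are at most $\eta'/2$.

Let $q^t$ be a Fejér mean of $\chi p^t$ in $\theta$, of an order independent of $t$. Since $t_K$ is bounded away from zero on $\mathcal T$, each $x$-derivative of $p^t$ is uniformly bounded. Hence $q^t$ is a profile, and it depends continuously on $t$ in the uniform norm.

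By Scheffé's lemma, $t\mapsto\chi p^t$ is continuous in $L^1(dx\,d\theta)$. Its range is compact, so the Fejér means converge in $L^1$ uniformly in $t$. By (4.2), a sufficiently large order gives

$$\iint(1+|x|^2)\,|q^t-p^t|\,dx\,d\theta\le\eta', \tag{4.14}$$

$$\Big|\int\mathcal E\big(1_\Omega q_k^t(\cdot,\theta),W\big)\,d\theta-\gamma(\Omega)V_k^t(W)\Big|\le\eta', \tag{4.15}$$

for all $t,k,W$ and all Borel unions of fibers $\Omega$.

*Choice of $L$.* We claim that $g^t(x)=q^t(x,\Theta_L(x))$ satisfies (a) and (b) for all $t\in\mathcal T$ once $L$ is large.

Otherwise one fixed inequality fails along sequences $L_j\to\infty$ and $t^{(j)}\to t$. Since $q^{t^{(j)}}\to q^t$ uniformly, (4.2) allows us to compute the limits with the single profile $q^t$.

A failure of (a) contradicts (4.7) and (4.14).

For the upper bound in (b), take $W_j=W=\operatorname{span}(u_1,\dots,u_n)$. Then $c_a=\infty$ for $a\le n$ and $c_a=0$ for $a>n$, so $\Omega_n=\mathbb R^d$. By Lemma 4.2 and (4.15), the limiting error is at most $V_n^t(W)+\eta'$. By the equality case of (4.13), the upper bound cannot fail.

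If the lower bound fails, choose subspaces $W_j$ of dimension $n$ that violate it. Pass to a subsequence along which they converge to some $W$ and the limits (4.5) exist. By Lemma 4.2 and (4.15), the limiting error is at least

$$\sum_{k=0}^K\gamma(\Omega_k)V_k^t(W)-(K+1)\eta' .$$

The weights $\gamma(\Omega_k)$ sum to one. A positive weight implies $u_1,\dots,u_k\in W$, so $k\le n$ and (4.13) applies. Since $(K+1)\eta'<\eta$, this is again a contradiction. ∎

## 5. Measures with Prescribed Radii

We now choose the levels $t_k$ according to the desired sequence. Admissibility is exactly what makes the two bounds in Theorem 4.1(b) meet. A fixed point argument then removes the remaining error.

**Theorem 5.1.** Let $1\le K<m$ be finite, and let $(R_0^*,\dots,R_K^*)$ be strictly admissible. There is $\mu\in\mathcal M$ such that

$$R_n(\mu)=R_n^*,\qquad n=0,1,\dots,K.$$

If $m<\infty$, then $\mu$ can be chosen with a smooth, compactly supported density.

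*Proof.* Choose $\delta>0$ so that every sequence in the cube

$$Q=\{R:\ R_0=\tau_0,\ \ |R_n-R_n^*|\le\delta\text{ for }1\le n\le K\}$$

is strictly admissible. For $R\in Q$ put $t_k=w_{k,0}^{-1}(R_k)$. These levels are positive and continuous in $R$, and $t_0=\lambda_1$. They are nonincreasing because

$$w_{k+1,0}(t_{k+1})=R_{k+1}\le w_{k,1}(t_k)\le w_{k+1,0}(t_k).$$

If $m<\infty$, take $d=m$. Otherwise take $d>K$ with $\tau_{d-K}\le\delta/4$. Apply Theorem 4.1 to $\mathcal T=\{t(R):R\in Q\}$, with $\eta$ to be chosen below. Admissibility gives $w_{k,n-k}(t_k)\ge R_n=w_{n,0}(t_n)$ for $k\le n$. Therefore

$$R_n-\delta/4-\eta\le\inf_{\dim W=n}\mathcal E(g^{t(R)},W)\le R_n+\eta. \tag{5.1}$$

*Correcting the moments.* Let $Y$ have density proportional to $g^{t(R)}$, with mean $b_R$ and covariance $C_R$. Put

$$X=A_R(Y-b_R),\qquad A_R=\Lambda^{1/2}C_R^{-1/2}.$$

Then $X$ has mean zero and covariance $\Lambda$. By Theorem 4.1(a), as $\eta\to0$ the mass of $g^{t(R)}$ tends to one and $A_R\to I$, uniformly on $Q$.

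An invertible linear map permutes the information operators of each cardinality. It therefore changes a minimal radius by a factor lying between its extreme singular values. By (5.1), we can fix $\eta$ so that the $n$th minimal squared error of recovering $X$ differs from $R_n$ by at most $\delta/2$, for all $R\in Q$ and $n\le K$.

*Passing to $F_1$.* Put $h_i=\lambda_i^{-1/2}S_c^{1/2}z_i$. The elements $Sh_i$ are orthonormal. Let $\xi_i=X_{d+1-i}$ for $i\le d$. If $m=\infty$, let the $\xi_i$ with $i>d$ be uniform on $[-\sqrt{3\lambda_i},\sqrt{3\lambda_i}]$, independent of each other and of $X$. Let $\mu_R$ be the law of

$$f=f_0+\sum_{i=1}^m\xi_ih_i .$$

The series converges in mean square, and its correlation operator is $\sum_i\lambda_i\,h_i\otimes h_i=S_c$. Thus $\mu_R\in\mathcal M$.

Each $\xi_i=(S(f-f_0),Sh_i)$ is given by a continuous functional. Hence $R_n(\mu_R)$ is at most the $n$th minimal squared error for $X$ plus $\tau_d$. Conversely, if the $\xi_i$ with $i>d$ are revealed, then any information of cardinality at most $n$ reduces to at most $n$ fixed functionals of $X$. By independence, $R_n(\mu_R)$ is at least the $n$th minimal squared error for $X$. Consequently

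$$|R_n(\mu_R)-R_n|\le\delta,\qquad R\in Q,\quad n\le K. \tag{5.2}$$

*The fixed point.* The density of $X$ depends continuously on $R$ in $L^1$, and it is supported in a ball independent of $R$. So $\mu_R$ is continuous in total variation, and $Sf$ lies almost surely in a fixed ball of $F_2$. Algorithms may be restricted to take values in that ball. As in (4.2), it follows that

$$\Psi(R)=(R_n(\mu_R))_{n\le K}$$

is continuous on $Q$.

By (5.2), the map $R\mapsto R^*+R-\Psi(R)$ sends $Q$ into itself. Brouwer's theorem gives a fixed point $R$, and for it $\Psi(R)=R^*$. If $m<\infty$, the density of $\mu_R$ is smooth and compactly supported by construction. ∎

**Theorem 5.2.** A sequence $(R_n)_{0\le n<m}$ is a uniform limit of sequences $(R_n(\mu))_{0\le n<m}$ with $\mu\in\mathcal M$ iff it is admissible. If $m<\infty$, measures with smooth, compactly supported densities suffice.

*Proof.* Necessity follows from Theorem 3.1 and the continuity of the functions $G_{k,j}$.

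Let $R$ be admissible and let $\varepsilon>0$. Take $K=m-1$ if $m<\infty$. Otherwise take $K$ with $\tau_K\le\varepsilon$. For $0<\eta<1$, put $R_0'=\tau_0$ and define recursively

$$R_n'=(1-\eta)\min\Big\{\max(R_n,\eta),\ \min_{k<n}G_{k,n-k}(R_k')\Big\},\qquad1\le n\le K. \tag{5.3}$$

This sequence is strictly admissible. By induction, $R_n'\to R_n$ as $\eta\to0$. Apply Theorem 5.1 to $R'$ with $\eta$ small. For $n>K$, both $R_n$ and $R_n(\mu)$ lie in $[0,\varepsilon]$. ∎

The first corollary gives the exact gain that further functionals guarantee once a given error has been reached.

**Corollary 5.1.** Let $0<k<n<m$ and $0<R\le\tau_k$. Then

$$\sup\{R_n(\mu):\ \mu\in\mathcal M,\ R_k(\mu)\le R\}=\min\{\tau_n,\ G_{k,n-k}(R)\}.$$

*Proof.* The upper bound follows from Theorem 3.1. For the lower bound, let $t=w_{k,0}^{-1}(R)$ and define

$$R_s=\tau_s\quad(s<k),\qquad R_s=\min\{\tau_s,\ w_{k,s-k}(t)\}\quad(k\le s\le n).$$

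We check that $R_{s+j}\le G_{s,j}(R_s)$. If $R_s=\tau_s$, apply Lemma 3.1 to $\beta_i=\lambda_{s+i}$. Otherwise apply it to $\beta_i=\min(\lambda_{s-k+i},t)$. In both cases $i\le m-s$, the total is $R_s$, and $R_{s+j}\le\sum_{i>j}\beta_i$.

The sequence is therefore admissible, and $R_k=R$. Its approximations (5.3) satisfy $R_k'\le R$ when $\eta<R$. Theorem 5.1 realizes each of them. ∎

The second corollary concerns individual information operators. Let $e(\varphi^{as},N)$ be the average error of the affine spline algorithm of [8], which is the best affine algorithm using $N$.

**Corollary 5.2.** Let $m<\infty$, $1\le n\le m-2$ and $0<\varepsilon<1$. There are a measure $\mu\in\mathcal M$ with a smooth, compactly supported density and an information operator $N^*$ of cardinality $n+1$ such that, for every linear solution operator,

$$r(\mu,N)^2\ge(1-\varepsilon)\,e(\varphi^{as},N)^2\qquad\text{whenever }\operatorname{card}N\le n, \tag{5.4}$$

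while

$$r(\mu,N^*)^2\le\varepsilon\,e(\varphi^{as},N^*)^2 .$$

*Proof.* Apply Theorem 5.2 with the solution operator $S_c^{-1/2}$, for which all $\lambda_i=1$. By Example 1, the sequence with $R_k=m-k$ for $k\le n$ and $R_k=0$ for $k>n$ is admissible. Choose $\mu$ that approximates it with error less than $\varepsilon$.

Put $x=S_c^{-1/2}(f-f_0)$. Information of cardinality $k$ is equivalent to $P_Wx$ with $\dim W=k$. The affine spline estimates $x$ by $P_Wx$, and its residual has covariance $P=I-P_W$. The residual of the conditional expectation has covariance $E$, where $0\le E\le P$.

For $k\le n$ we have $\operatorname{trace}(P-E)\le\varepsilon$. The operator $P-E$ is nonnegative and vanishes on $W$, so $E\ge(1-\varepsilon)P$. For a suitable $W$ of dimension $n+1$ we have $\operatorname{trace}E\le\varepsilon$, so $E\le\varepsilon P$.

For any linear solution operator $S'$, put $T=S'S_c^{1/2}$. The two squared errors are $\operatorname{trace}(TET^*)$ and $\operatorname{trace}(TPT^*)$, and both claims follow. ∎

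**Example 1 (continued).** Every positive sequence with $R_0=m$ and $R_n/(m-n)$ strictly decreasing is attained.

Strictness cannot simply be dropped from Theorem 5.1. Suppose that $R_1(\mu)=m-1$. Then the affine spline algorithm is optimal for every single functional. With $x$ as above, this means

$$\mathbb E[(x,v)\mid(x,u)]=0\qquad\text{whenever }u\perp v.$$

Eaton's theorem [3] states that an integrable random vector with this property is spherically symmetric. Hence the affine spline algorithm is optimal for all information, and $R_n(\mu)=m-n$ for all $n$.

For $m\ge3$, the admissible sequence $(m,m-1,0,\dots,0)$ is therefore a limit of attained sequences but is not itself attained. For the same reason, the factor $1-\varepsilon$ in (5.4) cannot be replaced by one. ∎

**Example 2 (continued).** Among measures with $R_1(\mu)=1/4$, every value of $R_2(\mu)$ in $(0,13/64)$ occurs, and no value above $13/64$ does. ∎

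**Remark 5.1.** Theorem 5.1 is similar in spirit to the theorem of Greenbaum, Pták and Strakoš [5] that any nonincreasing GMRES convergence curve is compatible with any nonzero eigenvalues. Here the eigenvalues do restrict the curve. They do not force it to be convex, as it is for Gaussian measures.

**Remark 5.2.** For $m=\infty$ we prescribe any finite number of radii exactly, and the whole sequence up to an arbitrarily small uniform error. We do not claim that every strictly admissible infinite sequence is attained exactly. Our lower bounds concern nonadaptive information, which is the setting of [8].

## Bibliography

[1] Allaire, G., Homogenization and two-scale convergence, SIAM J. Math. Anal. 23 (1992), 1482–1518.

[2] Cover, T.M. and Thomas, J.A., Elements of Information Theory, 2nd ed., Wiley, 2006.

[3] Eaton, M.L., A characterization of spherical distributions, J. Multivariate Anal. 20 (1986), 272–276.

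[4] Equitz, W.H.R. and Cover, T.M., Successive refinement of information, IEEE Trans. Inform. Theory 37 (1991), 269–275.

[5] Greenbaum, A., Pták, V. and Strakoš, Z., Any nonincreasing convergence curve is possible for GMRES, SIAM J. Matrix Anal. Appl. 17 (1996), 465–469.

[6] Hardin, C.D., On the linearity of regression, Z. Wahrsch. Verw. Gebiete 61 (1982), 293–302.

[7] Reeves, G., Xu, J. and Zadik, I., The all-or-nothing phenomenon in sparse linear regression, Proc. 32nd Conference on Learning Theory, 2019.

[8] Wasilkowski, G.W. and Woźniakowski, H., Average Case Optimal Algorithms in Hilbert Spaces, Report CUCS-32-82, Department of Computer Science, Columbia University, 1982.

[9] Wu, Y. and Verdú, S., Rényi information dimension: fundamental limits of almost lossless analog compression, IEEE Trans. Inform. Theory 56 (2010), 3721–3748.

[10] Wu, Y. and Verdú, S., Functional properties of minimum mean-square error and mutual information, IEEE Trans. Inform. Theory 58 (2012), 1289–1301.
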